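# A Short Convergence Proof for Accelerated Hard Thresholding Algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding pursuit, restricted isometry property, inexact least squares, compressive sensing.

**Abstract.** Zhao, Du, Sun and Cheng stated a geometric error bound for hard thresholding pursuit when each least squares problem is solved only approximately. The setting is an $s$-sparse signal, exact measurements, $\delta_{2s}<1$, and an inner solver that multiplies the Euclidean distance to the least squares solution by at most $\gamma$. We prove their bound from the definitions in four inequalities, without the normal equations used in the standard analysis. The resulting rate is never larger than theirs, and it is below one when $\delta_{3s}\le 0.44$ and $\gamma$ is small enough.

## 1. Introduction

In compressive sensing, an $s$-sparse vector $x\in\mathcal R^N$ is to be recovered from $y=Ax$, where $A\in\mathcal R^{M\times N}$. Foucart's hard thresholding pursuit (HTP) [1] alternates between choosing a support and fitting the data on it:

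$$S_{n+1}=C_s\big(x_n+A^*(y-Ax_n)\big),\tag{HTP$_1$}$$

$$x^*_{n+1}=\arg\min\{\|y-Az\|_2:\ \operatorname{supp}(z)\subseteq S_{n+1}\}.\tag{HTP$_2$}$$

Here $C_s$ selects the indices of $s$ entries of largest modulus, and HTP takes $x_{n+1}=x^*_{n+1}$. Its guarantees use the restricted isometry constant $\delta_k$ [2], the least $\delta\ge0$ for which

$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\quad\text{for all $k$-sparse } v.\tag{1}$$

Paper [1] proves linear convergence when $\delta_{3s}<1/\sqrt3$, both for HTP and for a fast variant that replaces HTP$_2$ by gradient steps of unit step size.

Zhao, Du, Sun and Cheng [3] allow any inner solver whose $l$ steps multiply the distance to $x^*_{n+1}$ by at most $\gamma=\gamma(l)$. Their Theorem 3.1 asserts that $\|x_n-x\|_2\le\rho^n\|x_0-x\|_2$, where

$$\rho=(1+\sqrt2\,\delta_{3s})(\delta_{2s}+\gamma)K+(1+\sqrt2)\,\delta_{3s}\gamma+\sqrt2\,\delta_{3s},\qquad K=\sqrt{\frac{1+\delta_{2s}}{1-\delta_{2s}}}.\tag{2}$$

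This formula presupposes $\delta_{2s}<1$.

No proof is printed in [3]. The shortest earlier route we know is to adapt the proof for HTP in [1], also given in [4, Theorem 6.18]. That proof treats HTP$_2$ in several stages. It writes the normal equations, applies a restricted operator norm bound to them, splits the error into orthogonal parts, and solves an inequality in which the error appears on both sides. The same method is used in [5, Lemma 3.2], and an estimate of this kind is still invoked in recent work [6, Lemma 5].

In this paper one comparison replaces all of these stages: *the least squares solution fits the data at least as well as the true signal restricted to the chosen support.* This gives a weaker constant than the normal equations do, but a better one than (2) requires.

The ingredients have precedents. Our estimate for the choice of support is Foucart's [1], and we prove it again in full. Residual comparisons appear in [7, 8]. The restricted true signal is used in [9] as a test point in a first-order optimality condition. Inexact least squares solutions were handled by a triangle inequality in the analysis of CoSaMP [10]. Our contribution is to combine these ideas into a complete proof that needs no optimality equations.

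Section 2 collects the preliminaries, Section 3 gives the proof, Section 4 evaluates the rates, and Section 5 concludes.

## Notations

We assume $1\le s\le N$. We write $\|\cdot\|$ for the Euclidean norm and $A^*$ for the transpose of $A$. For an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Ties in $C_s$ may be broken arbitrarily.

## 2. Preliminaries

**2.1 Restricted isometry.** Let $|U|\le k$. The $U\times U$ submatrix of $I-A^*A$ is symmetric, and (1) says that its eigenvalues lie in $[-\delta_k,\delta_k]$. Hence

$$\|((I-A^*A)v)_U\|\le\delta_k\|v\|\quad\text{whenever }\operatorname{supp}(v)\subseteq U.\tag{3}$$

**2.2 The inner solver.** If $\delta_{2s}<1$, then HTP$_2$ has a unique solution $x^*_{n+1}$. As in [3], Algorithm $X$ is any iterative method for this problem. Its iterates $x^0_{n+1},\dots,x^l_{n+1}$ are supported in $S_{n+1}$, and the hypothesis on it is

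$$\|x^l_{n+1}-x^*_{n+1}\|\le\gamma\,\|x^0_{n+1}-x^*_{n+1}\|\quad\text{for all } n,\tag{4}$$

where $\gamma=\gamma(l)\ge0$. The conjugate gradient method is an example with $\gamma(l)\to0$; see [3, Eq. (12)].

## 3. Convergence analysis

The scheme under study is the following.

**Algorithm 1** HTP with inner solver $X$ [3, Algorithm 4]

> Start from an $s$-sparse vector $x_0$, for example $x_0=0$. For $n=0,1,2,\dots$:
>
> 1. Form $u=x_n+A^*(y-Ax_n)$ and $S_{n+1}=C_s(u)$.
> 2. Run $l$ steps of $X$ on HTP$_2$, starting from $x^0_{n+1}=u_{S_{n+1}}$.
> 3. Set $x_{n+1}=x^l_{n+1}$.

**Theorem 3.1** *Let $\delta_{2s}<1$, let $y=Ax$ with $x$ an $s$-sparse vector, and assume (4). Then the iterates of Algorithm 1 satisfy*

$$\|x_n-x\|\le r^n\|x_0-x\|\le\rho^n\|x_0-x\|,\qquad r=\big(\sqrt2\,(1+\gamma)K+\gamma\big)\,\delta_{3s},$$

*where $\rho$ and $K$ are given by (2).*

**Proof.** Fix $n$, and write $S=S_{n+1}$, $z=x^*_{n+1}$ and $w=u-x$. Choose $T\supseteq\operatorname{supp}(x)$ with $|T|=s$, and put $U=S\cup T\cup\operatorname{supp}(x_n)$.

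Since $w=(I-A^*A)(x_n-x)$ and $|U|\le3s$, inequality (3) gives

$$\|w_U\|\le\delta_{3s}\|x_n-x\|.\tag{5}$$

The set $S$ carries $s$ largest entries of $u$, and $x$ vanishes outside $T$. Thus $\|u_{T\setminus S}\|\le\|u_{S\setminus T}\|=\|w_{S\setminus T}\|$, and

$$\|x-x_S\|=\|(u-w)_{T\setminus S}\|\le\|w_{S\setminus T}\|+\|w_{T\setminus S}\|\le\sqrt2\,\|w_U\|.\tag{6}$$

The vector $x_S$ is feasible for HTP$_2$, and both $x-z$ and $x-x_S$ are $2s$-sparse. So (1) gives

$$\|x-z\|\le\frac{\|y-Az\|}{\sqrt{1-\delta_{2s}}}\le\frac{\|y-Ax_S\|}{\sqrt{1-\delta_{2s}}}\le K\|x-x_S\|.\tag{7}$$

Finally, $x^0_{n+1}-z=(w+x-z)_S$, so (4) gives

$$\|x_{n+1}-x\|\le\|x-z\|+\gamma\|(w+x-z)_S\|\le(1+\gamma)\|x-z\|+\gamma\|w_U\|.\tag{8}$$

Substituting (7), (6) and (5) into (8) yields $\|x_{n+1}-x\|\le r\|x_n-x\|$, and the first bound follows by induction. The second holds because $(1-\delta_{2s})K=\sqrt{1-\delta_{2s}^2}$, so that

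$$\rho-r=(\delta_{2s}+\gamma)K+\sqrt2\,\delta_{3s}\Big(\gamma+1-\sqrt{1-\delta_{2s}^2}\Big)\ge0.\qquad\square$$

This proves the theorem of [3] in full. Suppose now that $\gamma(l)\to0$ and $\delta_{3s}\le0.44$. Since $\delta_{2s}\le\delta_{3s}$,

$$\lim_{l\to\infty}r^2=2K^2\delta_{3s}^2\le 2\cdot\frac{1.44}{0.56}\cdot0.44^2<1.$$

Algorithm 1 therefore converges linearly for every sufficiently large fixed $l$. The range stated in [3] is $\delta_{3s}<0.3014$.

The next two remarks compare our argument with the standard one. The proof above does not depend on them.

**Remark 3.2 (What the normal equations add).** The method of [1] would replace (7) as follows. Put $h=x-z$. The normal equations $(A^*Ah)_S=0$ give $h_S=((I-A^*A)h)_S$. A second application of (3), now on $S\cup T$, gives $\|h_S\|\le\delta_{2s}\|h\|$. Splitting $h$ orthogonally, we get

$$\|h\|^2=\|h_S\|^2+\|x-x_S\|^2\le\delta_{2s}^2\|h\|^2+\|x-x_S\|^2.$$

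Solving for $\|h\|$ shows that $K$ may be replaced by $(1-\delta_{2s}^2)^{-1/2}$ in $r$. For small enough $\gamma$, this extends convergence to $\delta_{3s}<1/\sqrt3$. These extra stages improve the constant, but they are not needed for (2).

**Remark 3.3 (Noise and constraints).** The proof of Theorem 3.1 used the minimality of $z$ only through

$$\operatorname{supp}(z)\subseteq S,\qquad\|y-Az\|\le\|y-Ax_S\|.\tag{9}$$

Keep $\delta_{2s}<1$ and $x$ $s$-sparse, but let $y=Ax+\eta$. Assume that (4) holds with $x^*_{n+1}$ replaced by some $z$ satisfying (9).

The columns of $A$ indexed by $U$ form a matrix of norm at most $\sqrt{1+\delta_{3s}}$, so the right side of (5) gains the term $\sqrt{1+\delta_{3s}}\,\|\eta\|$. By (9) we have $\|A(x-z)\|\le\|A(x-x_S)\|+2\|\eta\|$, so the final bound in (7) gains the term $2\|\eta\|/\sqrt{1-\delta_{2s}}$. Inequalities (6) and (8) are unchanged. Hence

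$$\|x_{n+1}-x\|\le r\|x_n-x\|+\left[\big(\sqrt2(1+\gamma)K+\gamma\big)\sqrt{1+\delta_{3s}}+\frac{2(1+\gamma)}{\sqrt{1-\delta_{2s}}}\right]\|\eta\|.$$

No quadratic inequality such as [5, Lemma 3.1] has to be solved. Condition (9) also covers subproblems whose solutions need not satisfy the normal equations. For instance, if $x$ has integer entries, $z$ may minimize the residual over the integer vectors supported in $S$.

## 4. Numerical Results

The algorithm is unchanged, so we refer to [3] for experiments and only evaluate the two rates. Both increase with $\delta_{2s}$, and Table 1 takes the least favorable value $\delta_{2s}=\delta_{3s}$.

Table 1: The rate $\rho$ of [3] and the rate $r$ of Theorem 3.1, to three decimals.

| $\delta_{3s}$ | $\rho$ ($\gamma=0$) | $r$ ($\gamma=0$) | $\rho$ ($\gamma=0.1$) | $r$ ($\gamma=0.1$) |
|---|---|---|---|---|
| 0.1 | 0.268 | 0.156 | 0.418 | 0.182 |
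| 0.2 | 0.597 | 0.346 | 0.802 | 0.401 |
| 0.3 | 1.007 | 0.578 | 1.273 | 0.666 |
| 0.4 | 1.522 | 0.864 | 1.858 | 0.991 |

The third row shows that the threshold $0.3014$ in [3] is slightly larger than what follows from (2) and $\delta_{2s}\le\delta_{3s}$. Convergence on that range is nevertheless correct for small enough $\gamma$, because it follows from the rate $r$.

## 5. Conclusion

The error bound of Zhao, Du, Sun and Cheng follows from four inequalities: one each for the gradient step, the choice of support, the least squares problem and the inner solver. A comparison with the restricted signal $x_S$ takes the place of the usual analysis of the normal equations. Under the same hypotheses, it gives a rate $r\le\rho$.
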